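# The Duality Gap of Discrete Weighted Sum Rate Maximization: Exact Order and Limit Law in Two Channel Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual methods for multicarrier resource allocation are justified by a small duality gap, yet with finitely many modulation and coding schemes the known bounds on the absolute gap are constants. We determine the gap of weighted sum rate maximization for a fixed number $K\ge2$ of users as the number $N$ of subcarriers grows. We assume integer rates, a strictly convex power table and a binding power budget. The channel either fades independently, or has a fixed nondegenerate frequency response and a slightly randomized budget. The order of the gap in probability is an explicit Diophantine function of the weights. It tends to zero exactly when some ratio of weights is irrational, and it is never below $N^{-(K-1)/(K+1)}$. If the weight ratios are random with a density, this is the exact order, and the rescaled gap has a limit law that depends only on $K$. Under independent fading, the same holds with per-user budgets. For a global budget, the rounding loss of dual methods does not vanish. With random weights, the optimum then differs from their output on order $N^{1/(K+1)}$ subcarriers. In probability, it can be computed in $O(N)$ operations, whereas branch-and-bound on variables needs $\exp(\Omega(N^{1/(K+1)}))$ nodes.**

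***Index Terms*—Resource allocation, adaptive modulation, OFDMA, duality gap, multiple-choice knapsack problem, random lattices.**

## I. Introduction

Many algorithms that divide subcarriers and power among several users work on the Lagrangian dual problem [2]–[4]. The usual justification, due to Yu and Lui [2], is that the duality gap per subcarrier vanishes as the number $N$ of subcarriers grows. Luo and Zhang [5] gave a rate of convergence for continuous power control. Görtzen and Schmeink [1] treated systems with finitely many modulation and coding schemes (MCSs). They identified dual methods as roundings of a multiple-choice knapsack relaxation and bounded the rounding loss by a constant. They also pointed out that this loss is at least the duality gap, so that a small gap does not by itself guarantee a good allocation.

This leaves open how large the gap really is, and whether dual methods come close to it. Bounds of Shapley–Folkman type [6], [7] give a constant, as in [1]. Dey and Xu [8] obtain a vanishing gap for smooth nonconvex blocks, which excludes a finite MCS table. For random knapsack problems with continuously distributed profits, the gap is $O(\log^2N/N)$ [9]–[11] and branch-and-bound takes polynomial time [12]. In weighted sum rate maximization, however, the profits take only finitely many values.

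In this paper, we determine the gap for that problem with a fixed number $K\ge2$ of users. We assume integer rates, a strictly convex power table and a binding budget. We treat independent fading, and also ever finer sampling of a fixed nondegenerate frequency response with a slightly randomized budget. In both models, for the weight vector $w$, the gap is of order

$$\Gamma_N(w)=\max_{q\in\mathbb Z^K\setminus\{0\}}\frac1{|q|+N\operatorname{dist}(q,\mathbb Rw)^2}\tag{1}$$

in probability. For two users, this is of order one if $w=(1,2)$ and of order $N^{-1/3}$ if $w=(1,\sqrt2)$. If the weight ratios are random with a density, the order is $N^{-(K-1)/(K+1)}$, and we find the limit law. The channel and the MCS table affect this law only through a scale factor. Under a global budget, the rounding loss remains of order one. For random weights, the two quantities distinguished in [1] thus differ by a power of $N$.

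The main step is to show that the achievable rate vectors near the relaxed optimum are, up to a small error, the integer points of an ellipsoid. We repair rounding errors with subcarriers of small reduced cost, an idea from [9]–[11]. The exponent $(K-1)/(K+1)$ is known from integer hulls of smooth convex bodies [13], [14]. Lattice covering arguments were applied to knapsack gaps with a fixed number of unbounded variables in [15]. Our use of equidistribution follows Marklof and Strömbergsson [16], [17].

Section II states the problem and the channel models. Section III describes the achievable rates. Section IV proves the order and the limit law, and extends them to per-user budgets under independent fading. Section V draws the consequences for algorithms, and Section VI concludes.

## II. Resource Allocation Problem

### A. Weighted Sum Rate Maximization

MCS $m\in\{1,\dots,M\}$ has rate $r_m$ and requires the signal-to-noise ratio $\gamma_m$. Put $r_0=\gamma_0=0$. We assume that $0<r_1<\dots<r_M$ are integers with greatest common divisor one. Rational rates can always be scaled to this form. We also assume that the slopes

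$$\sigma_m=\frac{\gamma_m-\gamma_{m-1}}{r_m-r_{m-1}}$$

are positive and strictly increasing. The standard table $r_m=m$, $\gamma_m\propto2^m-1$ is an example.

Let $t_n=(t_{1,n},\dots,t_{K,n})$ be the inverse channel gains of subcarrier $n$. An *option* $j$ is a user-MCS pair $(k,m)$, with rate vector $a_j=r_me_k$ and power $p_j(t)=\gamma_mt_k$, or it is the idle option, with $a_j=0$ and $p_j=0$. An *allocation* consists of variables $x_{j,n}\in\{0,1\}$ with $\sum_jx_{j,n}=1$ for all $n$. Its rate vector and power are

$$R(x)=\sum_{j,n}a_jx_{j,n},\qquad P(x)=\sum_{j,n}p_j(t_n)x_{j,n}.$$

Given weights $w\in(0,\infty)^K$ and a budget $\bar P$, the problem is

$$V=\max\{w\cdot R(x):P(x)\le\bar P\}.\tag{2}$$

A vector $R\in\mathbb Z^K$ is *achievable* if $R=R(x)$ for a feasible allocation $x$.

Allowing fractional $x_{j,n}\ge0$ gives the relaxed value $\hat V$, which is also the dual optimum. The duality gap is $G=\hat V-V$. By [1, Sec. IV], a basic relaxed solution has a feasible rounding that loses at most $B=Kr_M\max_kw_k$. Hence $0\le G\le B$.

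### B. Dual Problem

At a price vector $\pi\in\mathbb R^K$, option $j$ has the *score* $\pi\cdot a_j-p_j(t_n)$ on subcarrier $n$. An option of largest score is called *best*. The *reduced cost* of an option is the amount by which its score falls short of the largest. The *margin* of a subcarrier is the difference between its two largest scores. Define the convex function

$$\Phi(\pi)=\sum_{n=1}^N\max_j\{\pi\cdot a_j-p_j(t_n)\}.$$

Its subdifferential $\partial\Phi(\pi)$ consists of the rate vectors of fractional allocations that use only best options.

The dual problem minimizes $d(\lambda)=\lambda\bar P+\lambda\Phi(w/\lambda)$, extended continuously to $\lambda=0$. Let $\hat\lambda$ be a minimizer, and let $\hat R$ be the rate vector of an optimal fractional allocation. If $\hat\lambda>0$ and $\hat\pi=w/\hat\lambda$, complementary slackness gives

$$\hat R\in\partial\Phi(\hat\pi),\qquad\Phi(\hat\pi)=\hat\pi\cdot\hat R-\bar P.\tag{3}$$

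If a fractional allocation $x$ has total reduced cost $E(x)$ at $\hat\pi$, it follows that

$$\hat V-w\cdot R(x)=\hat\lambda\,\big(E(x)+\bar P-P(x)\big).\tag{4}$$

We call this quantity the *loss* of $x$. As in [1], a *dual method* returns an allocation that uses only best options at $\hat\pi$. Its loss is called the integrality gap in [1].

### C. Channel Models

**Definition 1** (Channel Models). *In the* fading model, *all $t_{k,n}$ are independent and $\bar P=Np$. The density $f_k$ of $t_{k,n}$ is bounded and continuous on $\mathbb R$, and positive exactly on $(0,\infty)$.*

*In the* fixed-response model, *$t_n=\tau(n/N)$ for a continuously differentiable $\tau:[0,1]\to(0,\infty)^K$. The budget is $\bar P=Np+\xi$, where $\xi$ is uniform on $[0,1]$.*

The first model includes Rayleigh, Rice and Nakagami fading with unequal users. In the second, the budget is randomized because the gap is zero at isolated budgets. A *mean* is taken over the fading distribution or over the frequency interval $[0,1]$, respectively.

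**Definition 2** (Admissibility). *The pair $(w,p)$ is* admissible *if, for some $\lambda>0$, the mean power of the best option at $\pi_0=w/\lambda$ equals $p$. In the fixed-response model, we also require the following at $\pi_0$.*

1) *The best option is unique except at finitely many frequencies in $(0,1)$.*
2) *At each of these, exactly two options are best, and their power difference has a nonzero derivative in frequency.*
3) *The differences of the rate vectors of these pairs generate $\mathbb Z^K$.*

In the fading model, admissibility only says that the budget binds. It holds for all $p>0$ below the limit of the mean power as $\lambda\to0$. Condition 3) holds, for example, if $r_m=m$ and every user changes its MCS at some frequency.

Throughout, $(w,p)$ is admissible and $N\to\infty$. The constants $c,C>0$ may change from line to line and may depend on all data except $N$. "W.h.p." means with probability tending to one. A variable $X_N$ is *of order $b_N$ in probability* if both $X_N/b_N$ and $b_N/X_N$ are bounded in probability.

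## III. Achievable Rates Near the Dual Solution

Let $U$ be a sufficiently small open ball around $\pi_0$. Fix a constant $b$ with $b>\pi_l/\sigma_1$ for all $l$ and all $\pi\in U$. A user with $t_l>b$ has only negative scores on $U$, and we call it *silent*. Let $\rho(\pi)$ be the mean rate vector of the best option. It is the gradient of the mean largest score $\varphi(\pi)$.

**Proposition 1.** *The map $\rho$ is continuously differentiable on $U$, and its Jacobian $H$ at $\pi_0$ is symmetric and positive definite. Moreover, $\hat\lambda\to\lambda$ in probability.*

*Proof:* In the fading model, put $\sigma_{M+1}=\infty$. Option $(k,m)$ is best with probability

$$\int_{\pi_k/\sigma_{m+1}}^{\pi_k/\sigma_m}f_k(s)\prod_{l\ne k}\Pr\Big(t_l>\max_{i\ge1}\frac{\pi_lr_i-\pi_kr_m+\gamma_ms}{\gamma_i}\Big)\,ds.\tag{5}$$

The integrand is continuous, and Lipschitz in $\pi$. For each $\pi$, every inner maximum has a unique maximizer for all but finitely many $s$. By dominated convergence, (5) is continuously differentiable. The matrix $H$ is symmetric because it is the Hessian of $\varphi$.

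Let $u_k\ne0$ and move the price from $\pi_0$ to $\pi_0+\epsilon u$. The value $u\cdot a_j$ of the best option cannot decrease. It increases by $r_1|u_k|$ if all other users are silent and $t_k$ lies between the old and the new value of $\pi_k/\sigma_1$. This event has probability at least $c\epsilon|u_k|$, so $u^THu>0$.

In the fixed-response model, the tie frequencies are continuously differentiable functions of $\pi\in U$ by the implicit function theorem. No further ties appear, by compactness. Thus $H=\sum_iv_iv_i^T/|\delta_i|$, where $v_i$ and $\delta_i$ are the rate differences and derivatives in Definition 2. This matrix is positive definite by condition 3).

In both models, the convex functions $d(s)/N$ converge pointwise in probability to $sp+s\varphi(w/s)$. At $s=\lambda$, this limit has derivative zero by admissibility and second derivative $w^THw/\lambda^3>0$. Hence the minimizers converge to $\lambda$. ■

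**Proposition 2.** *There is a finite set $\mathcal V=-\mathcal V$ generating $\mathbb Z^K$ such that w.h.p. the following hold for all $\pi,\pi'\in U$.*

1) *For every $\eta\ge0$, at most $C(N\eta+\log N)$ subcarriers have margin at most $\eta$ at $\pi$.*
2) *Let $v\in\mathcal V$ and $\log^2N\le i\le\sqrt N$. At least $i$ subcarriers have a unique best option $j$ at $\pi$ and an option $j'$ with $a_{j'}-a_j=v$ and reduced cost at most $Ci/N$. We call the change from $j$ to $j'$ a $v$-switch.*
3) *All $R\in\partial\Phi(\pi)$ and $R'\in\partial\Phi(\pi')$ satisfy*
$$|R'-R-N(\rho(\pi')-\rho(\pi))|\le\frac{N|\pi'-\pi|}{\log N}+C\log^2N.$$

*Proof:* Consider the fading model, and cover $U$ by a grid of mesh $1/N$. For $j\ne j'$, the difference $p_j-p_{j'}$ is a nonzero linear form in independent variables with bounded densities. The margin at a given price is therefore at most $\eta$ with probability at most $C\eta$. Chernoff's bound and a union bound give 1) at all grid points for $\eta\in\{1/N,2/N,\dots,1\}$. Margins are Lipschitz in $\pi$, so 1) follows in general.

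For 2), take $\mathcal V=\{\pm(r_m-r_{m-1})e_k\}$. Suppose that all users except $k$ are silent and that $0<|t_k-\pi_k/\sigma_m|\le\eta$, with $\eta$ small. Then there is a switch between MCSs $m-1$ and $m$ of reduced cost at most $C\eta$. Its direction is determined by the side on which $t_k$ lies. Divide a compact range in $(0,\infty)$ containing all these thresholds in its interior into intervals of length $\log^2N/N$. By Chernoff's bound, w.h.p. each interval contains $t_{k,n}$ for at least $c\log^2N$ subcarriers on which the other users are silent. This proves 2).

For 3), first let $\pi,\pi'$ be grid points. The contributions of the subcarriers to $R'-R$ are independent and bounded. Each is nonzero with probability at most $C|\pi'-\pi|$. By Bernstein's inequality, w.h.p. the deviation from the mean is at most
$$C\sqrt{N|\pi'-\pi|\log N}+C\log N$$
for all pairs of grid points. This implies the stated bound. By 1), moving a price to a nearest grid point affects only $O(\log N)$ subcarriers.

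In the fixed-response model, take $\mathcal V=\{\pm v_i\}$. The margin is bounded above and below by constant multiples of the distance to the nearest tie frequency. This gives 1) and 2). An interval of length $s$ contains $Ns+O(1)$ subcarriers, which gives 3). ■

For prices within $o(1)$ of $\pi_0$, statement 3) and Proposition 1 yield

$$R'-R=NH(\pi'-\pi)+o(N|\pi'-\pi|)+O(\log^2N).\tag{6}$$

We can now describe the achievable rates. Put $Q(z)=\frac\lambda2z^TH^{-1}z$ and $\ell=\log^6N$.

**Proposition 3.** *There is a sequence $\epsilon_N\to0$ such that w.h.p. the following hold for every $R=\hat R+z\in\mathbb Z^K$ with $0\le-w\cdot z\le B$.*

1) *If $R$ is achievable, then $-w\cdot z\ge\big((1-\epsilon_N)Q(z)-\ell\big)/N$.*
2) *If $-w\cdot z\ge\big((1+\epsilon_N)Q(z)+\ell\big)/N$, then $R$ is achievable.*

*Proof:* Let $D(u)=\Phi(\hat\pi+u)-\Phi(\hat\pi)-u\cdot\hat R$. Integrate (6) along a segment and use $|u|\log^2N\le N|u|^2/\log N+\log^5N/N$. For $|u|\le N^{-1/4}$, we obtain

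$$D(u)=(1+o(1))\frac N2u^THu+O\Big(\frac{\log^5N}N\Big).\tag{7}$$

If $R$ is achievable, then $\Phi(\hat\pi+u)\ge(\hat\pi+u)\cdot R-\bar P$. By (3), this reads

$$-w\cdot z/\hat\lambda\ge u\cdot z-D(u).\tag{8}$$

For $z\ne0$, the choice $u=z/(|z|\sqrt N)$ shows that $|z|=O(\sqrt N)$. We may therefore insert $u=H^{-1}z/N$, which proves 1).

Under the hypothesis of 2), we again have $|z|=O(\sqrt N)$. The concave function $u\cdot z-D(u)$ vanishes at zero and is negative on the sphere $|u|=N^{-1/4}$. It thus has a global maximizer $u^*$ inside the sphere, and (7) gives

$$u^*\cdot z-D(u^*)\le(1+o(1))\frac{Q(z)}{\lambda N}+O\Big(\frac{\log^5N}N\Big).\tag{9}$$

With $\pi=\hat\pi+u^*$, optimality of $u^*$ means that $R\in\partial\Phi(\pi)$.

Consider the polytope of fractional allocations that have rate vector $R$ and use only best options at $\pi$. It is defined by $N+K$ equations, so a vertex has at most $K$ fractional subcarriers. Round these to best options. The resulting rate error is an integer vector of bounded length, and hence a sum of a bounded number of elements of $\mathcal V$. By Proposition 2, we can cancel it by switches on distinct subcarriers, at total reduced cost $O(\log^2N/N)$. This gives an allocation $x$ with $R(x)=R$ and

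$$\begin{aligned}P(x)&=\pi\cdot R-\Phi(\pi)+O(\log^2N/N)\\&=\bar P+w\cdot z/\hat\lambda+u^*\cdot z-D(u^*)+O(\log^2N/N).\end{aligned}\tag{10}$$

By (9), we have $P(x)\le\bar P$ if $\epsilon_N$ tends to zero slowly enough. ■

It remains to locate $\hat R$ relative to the integer lattice.

**Proposition 4.** *There are a random variable $\xi$ and a second instance, whose quantities are marked by primes, with the following properties. The law of $\xi$ does not depend on $N$ and has bounded support and a bounded density. The second instance is independent of $\xi$ and has the same law as the first. W.h.p. both instances have the same best options at all prices in $U$, and*

$$\hat V=A+\hat\lambda'\xi+O(\log^2N/N),\qquad|\hat R-\hat R'|=O(\log^2N),\tag{11}$$

*where $A$ depends only on the second instance.*

*Proof:* In the fixed-response model, $\xi$ is given by Definition 1. In the fading model, extend $(t_n)$ to an infinite sequence and fix a small $\eta>0$. Let $n_0$ be the first subcarrier on which $t_1\in[\eta,2\eta]$ and all other users are silent. Its unique best option on $U$ is $(1,M)$, and $n_0\le N$ w.h.p. Put $\xi=-\gamma_Mt_{1,n_0}$. This variable is independent of $n_0$ and of all other gains.

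In either model, obtain the second instance by replacing $\xi$ with an independent copy $\xi'$. The best options on $U$ are unchanged, and $d(s)=d'(s)+s(\xi-\xi')$ whenever $w/s\in U$. Evaluating at the two minimizers gives

$$\hat\lambda(\xi-\xi')\le\hat V-\hat V'\le\hat\lambda'(\xi-\xi').\tag{12}$$

Consequently,

$$(\hat\pi-\hat\pi')\cdot(\hat R-\hat R')=(1/\hat\lambda-1/\hat\lambda')(\hat V-\hat V')\le C|\hat\pi-\hat\pi'|.$$

By (6), the left side is at least $cN|\hat\pi-\hat\pi'|^2-C|\hat\pi-\hat\pi'|\log^2N$. Hence $|\hat\pi-\hat\pi'|=O(\log^2N/N)$. Now (6) and (12) give (11) with $A=\hat V'-\hat\lambda'\xi'$. ■

For a deterministic vector $q=\beta w+e$, (11) implies that w.h.p.

$$q\cdot\hat R=A_q+\beta\hat\lambda'\xi+O\big((|\beta|/N+|e|)\log^2N\big),\tag{13}$$

where $A_q=\beta A+e\cdot\hat R'$. The pair $(A_q,\hat\lambda')$ is independent of $\xi$.

## IV. Order and Limit Law of the Duality Gap

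### A. Arbitrary Weights

Write $q_\perp$ for the component of $q$ orthogonal to $w$. The cylinder $|q\cdot w|\le T|w|$, $|q_\perp|^2\le T/N$ has volume $cT^{(K+1)/2}N^{-(K-1)/2}$. By Minkowski's theorem, it contains a nonzero integer vector for $T=CN^{(K-1)/(K+1)}$. Therefore

$$cN^{-(K-1)/(K+1)}\le\Gamma_N(w)\le1.\tag{14}$$

**Theorem 1.** *In either channel model, let $(w,p)$ be admissible. There is a constant $C$ such that, for all $0<\delta\le1$,*

$$\Pr\big(G\le C\,\Gamma_N(w)\big)\to1,\qquad\limsup_{N\to\infty}\Pr\big(G\le\delta\,\Gamma_N(w)\big)\le C\sqrt\delta.$$

*In particular, $G$ is of order $\Gamma_N(w)$ in probability.*

*Proof:* Put $g=\Gamma_N(w)$ and $h=\sqrt{Ng}$. By (14), $h\ge cN^{1/(K+1)}$, so $\ell/N=o(g)$. By (1), every nonzero integer vector $q$ satisfies

$$g|q|+h^2|q_\perp|^2\ge1,\tag{15}$$

and equality holds for some $q^*$.

For the upper bound, let $Lz=(-w\cdot z/g,\ z_\perp/h)$. The dual lattice of $L\mathbb Z^K$ consists of the vectors $(-g\,q\cdot w/|w|^2,\ hq_\perp)$ with $q\in\mathbb Z^K$. Since $g\le h$, the length $\nu$ of a nonzero dual vector satisfies $(|w|+1)\nu+\nu^2\ge1$ by (15). Thus $\nu\ge c$.

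The transference theorem [18] states that the covering radius of a $K$-dimensional lattice, multiplied by the length of its shortest nonzero dual vector, is at most $K/2$. So $L\mathbb Z^K$ has covering radius at most a constant $\mu$. For every constant $T$, there is therefore a point $z\in\mathbb Z^K-\hat R$ with

$$|z_\perp|\le\mu h,\qquad(T-\mu)g\le-w\cdot z\le(T+\mu)g.$$

For this point, $(2Q(z)+\ell)/N\le C\mu^2g+o(g)$, with $C$ independent of $T$. Take $T=\mu+C\mu^2+1$. If $-w\cdot z\le B$, then $\hat R+z$ is achievable by Proposition 3. Otherwise $G\le B<-w\cdot z$. In both cases, $G\le(T+\mu)g$.

For the lower bound, suppose that $G\le\delta g$, and let $\hat R+z$ be an optimal rate vector. Proposition 3 gives $|z|\le(C\sqrt\delta+o(1))h$. Since $g|q^*|\le1$ and $h|q^*_\perp|\le1$,

$$|q^*\cdot z|\le|q^*|\,G/|w|+|q^*_\perp||z|\le C\sqrt\delta+o(1).$$

Thus $q^*\cdot\hat R$ is within $C\sqrt\delta+o(1)$ of an integer.

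Write $q^*=\beta w+q^*_\perp$. Then $c\le|\beta|\le C/g$, and the error term in (13) is $o(1)$. Condition on the second instance. W.h.p. $|\beta\hat\lambda'|\ge c$, and $\xi$ has bounded density and support. So $A_{q^*}+\beta\hat\lambda'\xi$ is within $\eta$ of an integer with probability at most $C\eta$. This proves the claim. ■

**Corollary 1.** *Let $s$ be the dimension of the rational span of $w_1,\dots,w_K$. In the setting of Theorem 1, $G\to0$ in probability if and only if $s\ge2$. For all algebraic $w$, and for almost all $w$,*
$$\Gamma_N(w)=N^{-(s-1)/(s+1)+o(1)}.$$

*Proof:* If $s=1$, the line $\mathbb Rw$ contains a nonzero integer vector, so $\Gamma_N\ge c$. If $s\ge2$, the term of each fixed $q$ in (1) tends to zero and is at most $1/|q|$. Hence $\Gamma_N\to0$.

Let $s\ge2$. The smallest rational subspace containing $w$ has dimension $s$. Integer vectors outside it contribute $O(1/N)$ to (1). Inside it, the argument for (14) gives $\Gamma_N\ge cN^{-(s-1)/(s+1)}$. The upper bound follows from the estimate $|q_\perp|\ge c_\epsilon|q|^{-1/(s-1)-\epsilon}$ for every $\epsilon>0$. For algebraic $w$, this estimate is Schmidt's theorem [19]. For almost all $w$, where $s=K$, it follows from the Borel–Cantelli lemma. ■

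For $w=(1,\sqrt2)$, we have $|q_\perp|\ge c/|q|$, which gives the exact order $N^{-1/3}$.

### B. Random Weights

A *Haar lattice* is a lattice $\Lambda\subset\mathbb R^K$ of covolume one, drawn from the $\mathrm{SL}_K(\mathbb R)$-invariant probability measure. Let $\mathcal L$ be a Haar lattice translated by a uniform point of $\mathbb R^K/\Lambda$. Define

$$Z_K=\min\{y_1:\ y\in\mathcal L,\ y_1\ge y_2^2+\dots+y_K^2\}.$$

This is the height of the lowest point of $\mathcal L$ in a paraboloid. It is almost surely positive and finite.

**Theorem 2.** *In either channel model, fix $p$ and let $w$ be random and independent of the channel and the budget. Assume that $\alpha=(w_2,\dots,w_K)/w_1$ has a density and that $(w,p)$ is almost surely admissible. Then*

$$\frac{N^{(K-1)/(K+1)}\,G}{\kappa}\longrightarrow Z_K\quad\text{in distribution},\qquad\kappa=\left(\Big(\frac\lambda2\Big)^{K-1}\frac{w^THw}{\det H}\right)^{1/(K+1)}.$$

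*Proof:* Write $\tilde z=(z_2,\dots,z_K)$, $T=N^{1/(K+1)}$ and $g=\kappa T^{-(K-1)}$. Choose a square matrix $Y$ with $\det Y<0$ and $|Y\tilde z|^2=Q(-\alpha\cdot\tilde z,\tilde z)$. The formula for the determinant of a quadratic form restricted to a hyperplane gives $w_1^2(\det Y)^2=\kappa^{K+1}$. Hence

$$L_Nz=\Big(-\frac{w\cdot z}g,\ \frac{Y\tilde z}{\sqrt{Ng}}\Big)$$

has determinant one. We show that $\mathcal L_N=L_N(\mathbb Z^K-\hat R)$ converges in distribution to $\mathcal L$, and then apply Proposition 3.

*The lattice.* We use the equidistribution of expanding horospheres; see [17, Sec. 5]. It states that, whenever $\alpha$ has a density, the lattice

$$\Lambda_T^0=\{(T^{K-1}(z_1+\alpha\cdot\tilde z),\ \tilde z/T):z\in\mathbb Z^K\}$$

converges in distribution to a Haar lattice as $T\to\infty$. The same holds after conditioning on any event of positive probability determined by $w$, so the limit is independent of $w$. The lattice $\Lambda_N=L_N\mathbb Z^K$ is the image of $\Lambda^0_T$ under $\operatorname{diag}(-w_1/\kappa,\,Y/\sqrt\kappa)\in\mathrm{SL}_K(\mathbb R)$, a matrix that depends only on $w$. By invariance, $\Lambda_N$ also converges to a Haar lattice.

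*The translation.* Condition on $w$. Almost surely, $\mathbb Rw$ contains no nonzero integer vector. Consider a subsequence along which $\Lambda_N$ converges, and choose convergent basis matrices $B_N$. We claim that $B_N^{-1}L_N\hat R$ becomes uniform modulo $\mathbb Z^K$.

Its Fourier coefficient at a nonzero $v\in\mathbb Z^K$ is $\mathbb E\exp(2\pi\mathrm i\,q_N\cdot\hat R)$, where $q_N=L_N^TB_N^{-T}v$ is a nonzero integer vector. Since $B_N^{-T}v$ is bounded,

$$q_N=\beta_Nw+O(1/T),\qquad|\beta_N|\le CT^{K-1}.$$

Nonzero integer vectors can approach $\mathbb Rw$ only by tending to infinity, so $|\beta_N|\to\infty$. The error term in (13) is $o(1)$. Conditioning on the second instance and applying the Riemann–Lebesgue lemma to $\xi$ shows that the coefficient tends to zero. This proves the claim.

Let $\Psi$ be a bounded continuous function of a translated lattice, and let $\bar\Psi(\Lambda)$ be its average over the translates of $\Lambda$. By the claim,
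$$\mathbb E[\Psi(\mathcal L_N)\mid w]-\bar\Psi(\Lambda_N)\to0$$
along those $N$ for which $\Lambda_N$ lies in a given compact set. The function $\bar\Psi$ is continuous and the laws of $\Lambda_N$ are tight. Dominated convergence now gives $\mathbb E\Psi(\mathcal L_N)\to\mathbb E\Psi(\mathcal L)$.

*The gap.* For $0<\delta<1$, let $Z^\pm_\delta(\mathcal L)$ be the least value of $y_1$ among the points of $\mathcal L$ with $y_1\ge(1\pm\delta)|\tilde y|^2\pm\delta$. If $|w\cdot z|\le B$, then $\sqrt{Q(z)}=|Y\tilde z|+O(1)$. Since $G\le B$ and $\ell=o(Ng)$, Proposition 3 shows that w.h.p.

$$Z^-_\delta(\mathcal L_N)\le G/g\le Z^+_\delta(\mathcal L_N).$$

Almost surely, $\mathcal L$ has no point on the boundary of a given paraboloid. Therefore $Z^\pm_\delta$ is almost surely continuous at $\mathcal L$, and $Z^\pm_\delta(\mathcal L)\to Z_K$ as $\delta\to0$. Let $N\to\infty$ and then $\delta\to0$. ■

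### C. Per-User Power Budgets

In this subsection, we use the fading model and limit the power $P_k(x)$ of each user by $Np_k$, as in an uplink. The dual problem has multipliers $\lambda_1,\dots,\lambda_K$. We call the data admissible if some positive multipliers make the mean power of each user $k$ equal to $p_k$.

We append to $a_j$ the negative powers spent for users $2,\dots,K$, and count only the power of user 1 as the power of an option. Scores then have the form of Section II-B, with prices in $(0,\infty)^{2K-1}$ and

$$\pi_0=(w,\lambda_2,\dots,\lambda_K)/\lambda_1.$$

Let $\tilde H$ be the Jacobian of the extended mean $\rho$ at $\pi_0$. Define $H^{-1}$ as the leading $K\times K$ block of $\tilde H^{-1}$.

**Theorem 3.** *In the fading model with admissible per-user budgets, $\tilde H$ is positive definite, and Theorems 1 and 2 hold with this $H$ and with $\lambda=\lambda_1$.*

*Proof:* The two proofs use only $G\le B$, the convergence of $\hat\lambda$, and Propositions 3 and 4. A basic relaxed solution has at most $K$ fractional subcarriers. Leaving them idle shows that $G\le B$. We check the remaining ingredients.

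*Propositions 1 and 2.* The additional prices rescale the $t_k$ in the limits and thresholds of (5), and the appended coordinates add a factor $-\gamma_ms$ to the integrand. The same argument gives continuous differentiability.

For $k\ge2$ and a small $\eta>0$, let $I_k$ be the interval of values $t_k$ for which option $(k,1)$ has a score in $[\eta,2\eta]$ at $\pi_0$. Shrink $U$ accordingly. Suppose that $t_k\in I_k$, that $(1,1)$ has nearly the same score, and that all other users are silent. Then these are the two best options.

If a direction $u$ changes the price of the power of user $k$, its inner product with the difference of their extended vectors is a nonconstant affine function of $t_k$. It is bounded away from zero on a subinterval of $I_k$. There, a price change $\epsilon u$ exchanges the two options with probability at least a constant times $\epsilon$. So $u^T\tilde Hu>0$. All other directions are covered by the argument of Proposition 1.

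The admissible multipliers minimize the limiting dual function. Two nearby minimizers would have the same mean powers and the same mean weighted rate. Their prices would then satisfy $(\pi-\pi')\cdot(\rho(\pi)-\rho(\pi'))=0$, which forces $\pi=\pi'$. So the minimizer is unique and the optimal multipliers converge to it. In particular, w.h.p. all budgets are tight in the relaxation.

An option with score at least $-1$ has bounded power. The extended vectors that occur are therefore bounded, and margins truncated at one are Lipschitz in the price. The proof of Proposition 2 thus applies again.

*Adjusting the powers.* Fix a constant $C_0$. We claim that w.h.p., for every $\pi\in U$ and $k\ge2$, the power $P_k$ can be changed by any amount in $[-C_0,C_0]$, up to an error $1/N$. The change preserves all rates and all powers except $P_1$ and $P_k$, and has reduced cost $O(\log^4N/N)$.

Fix a grid point of $U$. Consider the subcarriers described above on which the scores of $(1,1)$ and $(k,1)$ differ by between $\log^2N/N$ and $2\log^2N/N$. Except with probability $e^{-c\log^2N}$, we can form $\lfloor c\log^2N\rfloor$ disjoint pairs $n,n'$ of them, with user 1 best on $n$ and user $k$ best on $n'$. Exchanging the two users within a pair preserves the rates and changes $P_k$ by $\gamma_1(t_{k,n}-t_{k,n'})$.

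Given the indices of the pairs, these changes are independent and have densities bounded below on a fixed interval around zero. Each is therefore uniform on that interval with a fixed positive probability. Lueker's theorem [20] states that, for large $i$, the subset sums of $i$ independent uniform variables on $[-1,1]$ come within $e^{-ci}$ of every point of $[-1/2,1/2]$, except with probability $e^{-ci}$. Apply it to a bounded number of disjoint groups of pairs, and take a union bound over the grid. Best options on these subcarriers persist within distance $O(1/N)$ of the grid point, so the claim follows. The subcarriers used for different $k$, and those constructed in Proposition 2, are disjoint.

*Propositions 3 and 4.* Replace $\hat R$ by $(\hat R,-Np_2,\dots,-Np_K)$, $z$ by $(z,0)$, and $\bar P$ by $Np_1$. Inequality (8) remains valid because the additional prices are positive. The vertex in the proof of Proposition 3 now has at most $2K-1$ fractional subcarriers. After the rates have been corrected, each $P_k$ with $k\ge2$ is within a constant of $Np_k$. By the claim, we can move it into $[Np_k-2/N,\,Np_k]$. Then (10) holds for $P_1$ with error $O(\log^4N/N)$, which proves Proposition 3.

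The subcarrier resampled in Proposition 4 belongs to user 1, and the appended coordinates of $\hat R$ and $\hat R'$ agree. That proof therefore applies with $\hat\lambda=\hat\lambda_1$. ■

## V. Dual Methods and Exact Solutions

We return to the global budget in (2), in either channel model.

### A. Rounding Loss

**Proposition 5.** *For every $\delta>0$, the probability that some feasible dual method has loss at most $\delta$ is at most $C\delta+o(1)$. If some ratio of weights is irrational, then w.h.p. no dual method is optimal.*

*Proof:* For $w/s\in U$, let $W(s)$ be the set of values $w\cdot R(x)$ of allocations that use only best options at $w/s$. These sets have bounded size. In the fixed-response model, there is at most one tied subcarrier per tie frequency. In the fading model, almost surely no two subcarriers are tied at the same $s$. Indeed, options of equal weighted rate tie with probability zero, and any other pair ties at a single value of $1/s$, whose law has no atoms.

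If $W(s)$ has more than one element, it spans an interval whose length is at least the smallest nonzero $|w\cdot(a_j-a_{j'})|$. By monotonicity in $s$, these intervals have disjoint interiors, and between them $W(s)$ is constant. Hence $W=\bigcup_sW(s)$ has at most $C$ points in any unit interval.

W.h.p. $W$ is determined by the second instance of Proposition 4. By (11), $\hat V$ is within $\delta$ of $W$ with probability at most $C\delta+o(1)$. The last statement follows from Corollary 1. ■

### B. Computing the Optimum

The following algorithm is a version of the core method for knapsack problems [21], [22].

**Proposition 6.** *There is an algorithm that solves every instance of* (2) *and w.h.p. uses $O(N+(NG)^{(K+1)/2})$ arithmetic operations. For random weights as in Theorem 2, this is $O(N)$ in probability. For such weights, the number of subcarriers on which an optimal allocation differs from the output of a dual method is of order $N^{1/(K+1)}$ in probability.*

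*Proof:* Solve the relaxation in $O(N)$ operations [23], and round it to a feasible allocation $x^0$ as in [1]. If $\hat\lambda=0$, then $x^0$ is optimal. Otherwise, let $S_i$ be the sum of the $i$ smallest margins at $\hat\pi$. By (4), a feasible allocation that differs from $x^0$ on $i$ subcarriers has loss at least $\hat\lambda S_i$. Proposition 2 gives $S_i\ge ci^2/N$ for $i\ge C\log N$. Hence w.h.p. an optimum differs from $x^0$, and likewise from any other output of a dual method, on at most

$$C(\sqrt{NG}+\log N)\tag{16}$$

subcarriers.

For $i=1,2,4,\dots$, form a core as follows. For each ordered pair of distinct options $(j,j')$, include the $i$ subcarriers that use $j$ in $x^0$ and have the smallest $p_{j'}-p_j$, or all of them if there are fewer.

Suppose that an allocation makes at most $i$ changes to $x^0$, one of which is from $j$ to $j'$ outside the core. One of the $i$ core subcarriers for $(j,j')$ is then unchanged. Moving the change there preserves the rates and does not increase the power. Thus the core suffices for all allocations with at most $i$ changes.

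Optimize over the core by dynamic programming, storing the least power for each of the $O(i^K)$ rate vectors. This takes $O(i^{K+1})$ operations. Stop if $i\ge N$ or if the loss found is at most $\hat\lambda S_{i+1}$. Either condition certifies optimality. W.h.p. the algorithm stops once $i$ reaches a constant multiple of (16). The cores and margins are extracted from heaps built in $O(N)$ operations, which gives the running time.

For random weights, Theorem 2 gives $NG=O(N^{2/(K+1)})$ in probability. It remains to bound the distance from below. For fixed $T_0$, the probability that $\mathcal L_N$ meets $\{0\le y_1\le T_0,\ |\tilde y|\le\delta\}$ is at most $CT_0\delta^{K-1}+o(1)$, by its convergence to $\mathcal L$. An optimal rate vector is therefore at distance $\Omega(N^{1/(K+1)})$ from $\hat R$ in probability. By (6), the rate vector of a dual method is within $O(\log^2N)$ of $\hat R$. Each changed subcarrier moves the rate vector by a bounded amount, which completes the proof. ■

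### C. Branch-and-Bound

Consider binary trees in which each inner node fixes one variable $x_{j,n}$ to zero or one, and each leaf has a relaxation that is infeasible or has value at most $V$. No cutting planes are added. The next argument is in the spirit of Jeroslow's example [24].

**Proposition 7.** *W.h.p. every such tree has at least $2^{c\sqrt{NG}}$ leaves. For every admissible $(w,p)$, and for random weights as in Theorem 2, this is $\exp(\Omega(N^{1/(K+1)}))$ in probability.*

*Proof:* Let $i=\lceil c\sqrt{NG}\rceil$ with $c$ small. By Theorem 1 and (14), w.h.p. $\log^2N\le i\le\sqrt N/6$. Choose $v\in\mathcal V$ with $w\cdot v>0$. By Proposition 2, we can select $3i$ subcarriers with a $v$-switch and $3i$ others with a $(-v)$-switch. Each switch has reduced cost $O(i/N)$ and changes the power by $\pm\hat\pi\cdot v+o(1)$.

Consider the allocations that arise from $x^0$ by performing some of these switches. Suppose that a node admits such an allocation and has fixed the decision on fewer than $i$ selected subcarriers. By (4), the unused power of $x^0$ is bounded. Performing all free $v$-switches and no other free switch thus exceeds the budget, while the opposite choice stays below it. A convex combination meets the budget exactly. By (4), its loss is $O(i^2/N)$, which is less than $G$. So the node is not a leaf.

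At such a node, either one child admits the same allocations of this kind, or both children admit some and fix one more decision. By induction, there are at least $2^i$ leaves. The last statement follows from Theorems 1 and 2 and (14). ■

### Practical Comments

1) The weights need not be stored as irrational numbers. The proof of Theorem 1 applies unchanged to weights $w_N$ that converge to an admissible $w$, with $\Gamma_N(w_N)$ in place of $\Gamma_N(w)$. If $|w_N-w|=O(1/N)$, each denominator in (1) with $|q|\le N$ changes by at most a constant factor. By (14), other $q$ are irrelevant. So $\log_2N$ bits of precision give the same order.

2) Resolving ties among competing user-MCS pairs does not in general produce an optimum. For a global budget and random weights, order $N^{1/(K+1)}$ further subcarriers must change. Proposition 6 finds them at the same order of cost as solving the dual problem.

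3) All constants depend on $K$. The scale $N^{1/(K+1)}$ grows slowly when there are many users, so the asymptotic results are most informative for small $K$.

## VI. Conclusions

For a fixed number of users, integer rates and admissible data in two channel models, we determined the order of the duality gap of weighted sum rate maximization. It is governed by how well integer vectors approximate the direction of the weights. If the weight ratios have a density, the order is $N^{-(K-1)/(K+1)}$ and the limit law is universal up to scale. Under a global budget, the gap then vanishes while the loss of dual methods does not. The results do not cover a growing number of users, and they do not address sum power minimization or max-min fairness.

## References

[1] S. Görtzen and A. Schmeink, "Optimality of dual methods for discrete multiuser multicarrier resource allocation problems," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

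[2] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, 2006.

[3] K. Seong, M. Mohseni, and J. Cioffi, "Optimal resource allocation for OFDMA downlink systems," in *Proc. IEEE ISIT*, 2006.

[4] I. Wong and B. Evans, "Optimal downlink OFDMA resource allocation with linear complexity to maximize ergodic rates," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[5] Z.-Q. Luo and S. Zhang, "Duality gap estimation and polynomial time approximation for optimal spectrum management," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[6] J. P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, 1976.

[7] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, 2016.

[8] S. S. Dey and J. Xu, "Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective," arXiv:2601.19003, 2026.

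[9] G. S. Lueker, "On the average difference between the solutions to linear and integer knapsack problems," in *Applied Probability–Computer Science: The Interface*, vol. 1. Birkhäuser, 1982.

[10] M. E. Dyer and A. M. Frieze, "Probabilistic analysis of the multidimensional knapsack problem," *Math. Oper. Res.*, vol. 14, 1989.

[11] S. Borst, D. Dadush, and D. Mikulincer, "Integrality gaps for random integer programs via discrepancy," arXiv:2203.11863, 2022.

[12] S. S. Dey, Y. Dubey, and M. Molinaro, "Branch-and-bound solves random binary IPs in polytime," arXiv:2007.15192, 2020.

[13] I. Bárány and D. G. Larman, "The convex hull of the integer points in a large ball," *Math. Ann.*, vol. 312, 1998.

[14] I. Bárány and J. Matoušek, "The randomized integer convex hull," *Discrete Comput. Geom.*, vol. 33, 2005.

[15] I. Aliev, M. Henk, and T. Oertel, "Integrality gaps of integer knapsack problems," arXiv:1611.03768, 2016.

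[16] J. Marklof, "The asymptotic distribution of Frobenius numbers," *Invent. Math.*, vol. 181, 2010.

[17] J. Marklof and A. Strömbergsson, "The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems," *Ann. of Math.*, vol. 172, 2010.

[18] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

[19] W. M. Schmidt, "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.*, vol. 125, 1970.

[20] G. S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Struct. Algorithms*, vol. 12, 1998.

[21] E. Balas and E. Zemel, "An algorithm for large zero-one knapsack problems," *Oper. Res.*, vol. 28, 1980.

[22] D. Pisinger, "A minimal algorithm for the multiple-choice knapsack problem," *European J. Oper. Res.*, vol. 83, 1995.

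[23] E. Zemel, "An O(n) algorithm for the linear multiple choice knapsack problem and related problems," *Inform. Process. Lett.*, vol. 18, 1984.

[24] R. G. Jeroslow, "Trivial integer programs unsolvable by branch-and-bound," *Math. Program.*, vol. 6, 1974.
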